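\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\proofend}{\hfill$\square$}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Short proofs of the optimal design theorems for
  Ornstein-Uhlenbeck sheets on monotonic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baran and Stehl\'\i k showed that when a shifted Ornstein-Uhlenbeck
sheet is sampled along an increasing sequence of points, equidistant
designs are optimal for the trend, whereas no D-optimal design exists
once the correlation parameters are unknown. We give short,
self-contained proofs of all five theorems of their paper. The Fisher
information is read off from the sums and differences of neighbouring
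observations, with no matrix inversion and no induction. Non-existence
follows from a linear stretch of the design, which preserves its end
points and its covariance matrix but enlarges the determinant of the
information. The same stretch covers the case of unknown variance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When observations are correlated, locations that are good for
estimating the mean may be poor for estimating the correlation. For the
Ornstein-Uhlenbeck (OU) process on an interval, \citet{KS} established
the optimality of equal spacing for a constant trend, and \citet{ZBA}
showed that no design is optimal for the correlation parameter.
\citet{BS} obtained the planar counterparts for designs of the
following type.

\bigskip
\noindent
{\bf Condition D} \ {\em The design points
$(s_1,t_1),\ldots,(s_n,t_n)$ increase strictly in both coordinates:
$s_1<\ldots<s_n$ and $t_1<\ldots<t_n$.}
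\bigskip

Their main result is a dichotomy. Equidistant designs are optimal for
the trend (Theorem 1), but there is no optimal design for the two
correlation parameters, either alone (Theorem 3) or together with the
trend (Theorem 4). Their proof has three stages. The covariance matrix
is inverted explicitly. The information on the correlation parameters
(Theorem 2) is then found by induction on traces of products of block
matrices. Finally, for each of the two determinants, a system of
$2(n-1)$ critical point equations is solved. The inversion and the
induction reappear in the later study of complex OU processes by
\citet{BSS}. For the trend alone, a triangular factorization of the
covariance matrix is a known shortcut, see e.g.
\citet[Appendix C]{DMK}.

In this paper the first two stages are replaced by the information
contained in a single normal variable, and the third by the determinant
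of one $2\times2$ matrix. We prove all five theorems of \citet{BS},
numbered as in the arXiv version, and use none of their results.

Several ingredients are classical. The Markov factorization of the OU
likelihood is used, for instance, by \citet{Ying}, and our form of it is
the usual one for decomposable graphical models \citep{Lauritzen}.
Information matrices for more general processes of OU type on the line
are derived by \citet{Lacko}. The behaviour of the information under
linear maps of the design is the basis of equivariance arguments in
optimal design \citep{FTW,IS}. The concavity step in Theorem
\ref{trend} is that of \citet{BS}, with Jensen's inequality in place of
Schur-concavity, and our proof of Theorem \ref{gpd} is a finite
difference version of the sign change argument which they take from
\citet{ZBA}. The step we have not found in the literature is the stretch
\eqref{eq:T}, which turns equivariance into a proof of non-existence.

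Section \ref{sec:model} fixes the notation and Section \ref{sec:example}
shows the stretch on three points. The five theorems are stated in
Sections \ref{sec:trend}--\ref{sec:all}, Section \ref{sec:sigma} treats
unknown variance, and Section \ref{sec:concl} concludes. All proofs are
given in the Appendix.

\section{Statistical Model}
\label{sec:model}

Let $Y(s,t)$ be a Gaussian field with constant mean $\theta$ and
\begin{equation}
\label{model}
\Cov\big(Y(s,t),Y(s',t')\big)
=\sigma^2\exp\big(-\alpha|s-s'|-\beta|t-t'|\big),
\qquad \alpha,\beta,\sigma>0.
\end{equation}
Except in Section \ref{sec:sigma}, $\sigma$ is known. Its only effect is
then to multiply the information on $\theta$ by $\sigma^{-2}$, so we take
$\sigma=1$.

Fix $n\geq2$. An $n$-point design in
$\mathcal X=[a_1,b_1]\times[a_2,b_2]$, where $a_1<b_1$ and $a_2<b_2$, is
\emph{admissible} if it satisfies Condition D. Write $Y_i:=Y(s_i,t_i)$
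and $r:=(\alpha,\beta)^\top$, and for $i=1,\ldots,n-1$ put
\[
h_i=\begin{bmatrix}d_i\\ \delta_i\end{bmatrix}
:=\begin{bmatrix}s_{i+1}-s_i\\ t_{i+1}-t_i\end{bmatrix},\qquad
x_i:=r^\top h_i=\alpha d_i+\beta\delta_i,\qquad
q_i:=\mathrm e^{-x_i}\in(0,1).
\]
We call the vectors $h_i$ the \emph{steps} of the design.

For a random vector $X$ with density $f$, let
$\Inf(X):=-\mathsf E\,\nabla^2\log f(X)$ be its Fisher information
matrix, the derivatives being taken in the parameters. If $X$ is normal
with mean $m$ and nonsingular covariance matrix $\Sigma$, then the entry
belonging to parameters $a$ and $b$ is \citep[see e.g.][]{MM}
\begin{equation}
\label{eq:gauss}
(\partial_am)^\top\Sigma^{-1}\partial_bm
+\tfrac12\tr\big\{\Sigma^{-1}(\partial_a\Sigma)\,
\Sigma^{-1}\partial_b\Sigma\big\}.
\end{equation}
For Theorems \ref{trend}--\ref{gpd} we need only the scalar case:
\begin{equation}
\label{eq:scalar}
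\Inf(X)=\frac{\nabla m\,(\nabla m)^\top}{v}
+\frac{\nabla v\,(\nabla v)^\top}{2v^2}
\qquad\text{if }X\sim\mathcal N(m,v).
\end{equation}
Let $M(n):=\Inf(Y_1,\ldots,Y_n)$ be the information on
$(\theta,\alpha,\beta)$, and let $M_\theta(n)$ and $M_r(n)$ be its
diagonal blocks belonging to $\theta$ and $r$. A design is
\emph{optimal} for a set of parameters if, at the given value of $r$, it
maximizes the determinant of the corresponding block.

\citet{BS} also take the coordinates to be positive, and at times keep
the design from spanning all of $\mathcal X$. Our results cover these
conventions too: Theorem \ref{trend} allows any bound on $\sum_ix_i$, and
the non-existence proofs never leave the rectangle spanned by the first
and last points of the given design.

\section{Motivating example: three points in a square}
\label{sec:example}

Let $\alpha=\beta=1$ and observe the field at
\[
(0,0),\qquad\Big(\frac{1+u}2,\frac{1-u}2\Big),\qquad(1,1).
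\]
Condition D means that $|u|<1$. Since $x_1=x_2=1$, the covariance matrix
of the observations does not depend on $u$, and neither does
$M_\theta(3)$. However, the further the middle point is from the
diagonal, the more the two steps differ in direction, and the easier it
is to tell $\alpha$ from $\beta$. Indeed, $\det[h_1,h_2]=u$, so by
Theorem \ref{Mrn} below $\det M_r(3)$ is a positive constant times $u^2$.
This has no maximum on $(-1,1)$. The same motion away from the chord is
available for every $n$ and every design whose points are not collinear.

\section{Estimation of trend parameter only}
\label{sec:trend}

When $r$ is known, the best designs are those which are equidistant with
respect to the weighted distances $x_i$ and as long as possible.

\begin{thm}
\label{trend}
Every admissible design with $x_1+\ldots+x_{n-1}\leq\lambda$ satisfies
\begin{equation}
\label{eq:Mtheta}
M_\theta(n)=1+\sum_{i=1}^{n-1}\frac{1-q_i}{1+q_i}
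\leq1+(n-1)\tanh\frac{\lambda}{2(n-1)},
\end{equation}
and the bound is attained if and only if
$\alpha d_i+\beta\delta_i=\lambda/(n-1)$ for all $i$. With
$\lambda=\alpha(b_1-a_1)+\beta(b_2-a_2)$, this condition characterizes
the designs in $\mathcal X$ which are optimal for $\theta$.
\end{thm}

\section{Estimation of covariance parameters only}
\label{sec:cov}

Each step contributes a matrix of rank one to the information on $r$.

\begin{thm}
\label{Mrn}
For every admissible design $M(n)=\diag\big(M_\theta(n),M_r(n)\big)$,
where
\begin{equation}
\label{eq:Mr}
M_r(n)=\begin{bmatrix}M_\alpha(n)&M_{\alpha,\beta}(n)\\
M_{\alpha,\beta}(n)&M_\beta(n)\end{bmatrix}
=\sum_{i=1}^{n-1}w_i\,h_ih_i^\top,\qquad
w_i:=\frac{q_i^2(1+q_i^2)}{(1-q_i^2)^2}.
\end{equation}
\end{thm}

Since the weights $w_i$ are positive,
\begin{equation}
\label{eq:rank}
\det M_r(n)\geq0,\quad
\text{with equality if and only if all steps are parallel.}
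\end{equation}
In particular, every two-point design has singular information, so the
question of estimating $\alpha$ and $\beta$ jointly arises only for
$n\geq3$.

\begin{thm}
\label{covpars}
For $n\geq3$ no admissible design maximizes $\det M_r(n)$, even if the
first and last design points are prescribed. Further, for $n\geq2$
neither $M_\alpha(n)$ nor $M_\beta(n)$ attains a maximum over the class of
all admissible designs.
\end{thm}

\section{Estimation of all parameters}
\label{sec:all}

The improvement constructed in the proof of Theorem \ref{covpars} costs
no information on the trend, which gives the next result.

\begin{thm}
\label{allpars}
For $n\geq3$ no admissible design maximizes $\det M(n)$, even if the
first and last design points are prescribed.
\end{thm}

As a compromise between the two aims, \citet{BS}, following \citet{ZBA},
consider geometric progression designs in a unit square. Their steps are
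\[
d_i=\frac{\rho_1^{i-1}}{1+\rho_1+\ldots+\rho_1^{n-2}},\qquad
\delta_i=\frac{\rho_2^{i-1}}{1+\rho_2+\ldots+\rho_2^{n-2}},\qquad
0<\rho_1,\rho_2\leq1.
\]

\begin{thm}
\label{gpd}
Let $n\geq3$. For geometric progression designs $M_\theta(n)$ is strictly
increasing in each of $\rho_1$ and $\rho_2$, and $\det M_r(n)$ takes its
minimum value $0$ exactly when $\rho_1=\rho_2$.
\end{thm}

\section{Application to models with unknown variance}
\label{sec:sigma}

\citet{BS} leave the case of unknown $\sigma$ for future work. The
stretch does not depend on the explicit form of the information, so it
applies here as well.

\begin{thm}
\label{variance}
For $n\geq3$ no admissible design is optimal for
$(\theta,\sigma,\alpha,\beta)$.
\end{thm}

\section{Conclusions}
\label{sec:concl}

On a monotonic set the law of the observations depends on the design
only through the weighted lengths $x_i$ of the steps. The information on
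the trend is a concave symmetric function of these lengths, so it is best
to make them equal. Separating $\alpha$ from $\beta$ also requires steps
of different directions. These directions can be spread further apart,
with the lengths and the end points fixed, until some step becomes
horizontal or vertical. Condition D excludes exactly such steps, which is
why no D-optimal design exists.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{trend}}

By Condition D, $\Cov(Y_j,Y_k)=q_jq_{j+1}\cdots q_{k-1}$ for $j<k$. Hence
$Y_{i+1}-q_iY_i$, which has variance $1-q_i^2>0$, is uncorrelated with
$Y_1,\ldots,Y_i$, and therefore independent of them. Thus the
observations form a Markov chain, and their density is
\[
f_1\prod_{i=1}^{n-1}\frac{f_{i,i+1}}{f_i}
=\prod_{i=1}^{n-1}f_{i,i+1}\Big/\prod_{i=2}^{n-1}f_i,
\]
where $f_i$ and $f_{i,i+1}$ are the densities of $Y_i$ and
$(Y_i,Y_{i+1})$. A fixed orthogonal map takes the pair $(Y_i,Y_{i+1})$ to
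the independent variables
\[
U_i:=\frac{Y_i+Y_{i+1}}{\sqrt2}\sim\mathcal N\big(\sqrt2\,\theta,1+q_i\big),
\qquad
V_i:=\frac{Y_i-Y_{i+1}}{\sqrt2}\sim\mathcal N(0,1-q_i).
\]
Taking the logarithm of the density and applying $-\mathsf E\,\nabla^2$,
we get
\begin{equation}
\label{eq:split}
M(n)=\sum_{i=1}^{n-1}\big(\Inf(U_i)+\Inf(V_i)\big)
-\sum_{i=2}^{n-1}\Inf(Y_i).
\end{equation}
As $Y_i\sim\mathcal N(\theta,1)$, formula \eqref{eq:scalar} gives
\[
M_\theta(n)=\sum_{i=1}^{n-1}\frac2{1+q_i}-(n-2)
=1+\sum_{i=1}^{n-1}g(x_i),\qquad
g(x):=\frac{1-\mathrm e^{-x}}{1+\mathrm e^{-x}}=\tanh\frac x2.
\]
The function $g$ is strictly increasing and strictly concave on
$(0,\infty)$, so Jensen's inequality yields \eqref{eq:Mtheta} together
with its case of equality. For $\lambda=\alpha(b_1-a_1)+\beta(b_2-a_2)$
every admissible design has $\sum_ix_i\leq\lambda$, and the bound is
attained by equally spaced points running from $(a_1,a_2)$ to
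$(b_1,b_2)$. \proofend

\subsection{Proof of Theorem \ref{Mrn}}

The means of the variables in \eqref{eq:split} do not involve $r$ and
their variances do not involve $\theta$, so by \eqref{eq:scalar} the
matrix $M(n)$ is block diagonal. Since $\nabla_rq_i=-q_ih_i$, the same
formula gives
\[
M_r(n)=\sum_{i=1}^{n-1}
\left(\frac{q_i^2}{2(1+q_i)^2}+\frac{q_i^2}{2(1-q_i)^2}\right)h_ih_i^\top,
\]
and the coefficient in parentheses equals $w_i$. \proofend

\subsection{Proof of Theorem \ref{covpars}}

Take any admissible design with $n\geq3$. If its steps are all parallel,
then by \eqref{eq:rank} moving the second point slightly off the line
raises $\det M_r(n)$ from zero to a positive value. Otherwise
$\det M_r(n)>0$. In this case let $h:=h_1+\ldots+h_{n-1}$, and for $c>1$
define the \emph{stretch}
\begin{equation}
\label{eq:T}
T:=cI_2-(c-1)\frac{hr^\top}{r^\top h},
\end{equation}
where $I_2$ is the identity matrix. It satisfies
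\[
Th=h,\qquad r^\top T=r^\top,\qquad\det T=c,
\]
the last because $T$ fixes $h$ and multiplies the vectors orthogonal to
$r$ by $c$.

Keep the first design point and replace each step $h_i$ by $Th_i$. For
$c$ close enough to $1$ the new steps still have positive coordinates.
As $Th=h$, the last point does not move, so the new design lies in
$\mathcal X$ and is admissible. As $r^\top Th_i=r^\top h_i$, all $x_i$,
$q_i$ and $w_i$ are unchanged. By \eqref{eq:Mr}, therefore, $M_r(n)$
becomes $TM_r(n)T^\top$, and its determinant is multiplied by $c^2>1$.

For a single parameter, keep the first point and halve every $\delta_i$.
This increases every $q_i$, hence every $w_i$, hence
$M_\alpha(n)=\sum_iw_id_i^2$. Likewise, halving every $d_i$ increases
$M_\beta(n)$. \proofend

\subsection{Proof of Theorem \ref{allpars}}

We have $\det M(n)=M_\theta(n)\det M_r(n)$ with $M_\theta(n)>0$, so a
design with parallel steps is improved as above. For any other design the
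stretch preserves the $q_i$, and with them $M_\theta(n)$. Thus it
multiplies the positive number $\det M(n)$ by $c^2$. \proofend

\subsection{Proof of Theorem \ref{gpd}}

Increase $\rho_1$ to $\tilde\rho_1\leq1$, keep $\rho_2$ fixed, and mark
the new quantities with a tilde. The ratio $\tilde d_i/d_i$ is strictly
increasing in $i$ and $\sum_i\tilde d_i=\sum_id_i$. Hence there is a $k$
with $1\leq k<n-1$ such that $\tilde d_i\leq d_i$ for $i\leq k$ and
$\tilde d_i>d_i$ for $i>k$. The sequence $\tilde x_i$ is non-increasing,
so $\gamma_i:=g'(\tilde x_i)$ is non-decreasing. By the strict concavity
of $g$,
\[
\widetilde M_\theta(n)-M_\theta(n)
>\sum_{i=1}^{n-1}\gamma_i(\tilde x_i-x_i)
=\alpha\sum_{i=1}^{n-1}(\gamma_i-\gamma_k)(\tilde d_i-d_i)\geq0,
\]
since every term of the last sum is non-negative. The argument for
$\rho_2$ is symmetric. Finally, $d_i/\delta_i$ is proportional to
$(\rho_1/\rho_2)^{i-1}$, so the steps are parallel exactly when
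$\rho_1=\rho_2$, and \eqref{eq:rank} gives the second statement.
\proofend

\subsection{Proof of Theorem \ref{variance}}

The law of the observations is determined by
$(\theta,\sigma,x_1,\ldots,x_{n-1})$. Let $K$ be the information matrix on
these $n+1$ parameters, and let $\Sigma$ be the covariance matrix of the
observations. By \eqref{eq:gauss}, $K$ is block diagonal. The entry for
$\theta$ is positive, and the other block is the Gram matrix of
$\partial_\sigma\Sigma,\partial_{x_1}\Sigma,\ldots,
\partial_{x_{n-1}}\Sigma$ for the inner product
$\frac12\tr\{\Sigma^{-1}A\Sigma^{-1}B\}$ on symmetric matrices. These
derivatives are linearly independent: only $\partial_\sigma\Sigma$ has a
nonzero diagonal, and among the others only $\partial_{x_i}\Sigma$ has a
nonzero $(i,i+1)$ entry. Hence $K$ is positive definite.

By the chain rule, the information on $(\theta,\sigma,\alpha,\beta)$ is
$JKJ^\top$, where $J:=\diag\big(I_2,[h_1,\ldots,h_{n-1}]\big)$. It is
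singular exactly when the steps are parallel, and such a design is
improved as before. For any other design the stretch leaves $K$ unchanged
and replaces $J$ by $\diag(I_2,T)J$, so it multiplies the positive
determinant by $c^2$. \proofend

\begin{thebibliography}{99}

\bibitem[Baran and Stehl\'\i k(2015)]{BS}
Baran, S. and Stehl\'\i k, M. (2015). Optimal designs for parameters of
shifted Ornstein-Uhlenbeck sheets measured on monotonic sets.
\emph{Statist. Probab. Lett.} {\bf 99}, 114--124. arXiv:1312.0099.

\bibitem[Baran et~al.(2017)]{BSS}
Baran, S., Sz\'ak-Kocsis, Cs. and Stehl\'\i k, M. (2017). D-optimal
designs for complex Ornstein-Uhlenbeck processes. arXiv:1704.05719.

\bibitem[Dasgupta et~al.(2020)]{DMK}
Dasgupta, S., Mukhopadhyay, S. and Keith, J. (2020). Optimal designs for
some bivariate cokriging models. arXiv:2004.13967.

\bibitem[Ford et~al.(1992)]{FTW}
Ford, I., Torsney, B. and Wu, C. F. J. (1992). The use of a canonical
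form in the construction of locally optimal designs for non-linear
problems. \emph{J. Roy. Statist. Soc. Ser. B} {\bf 54}, 569--583.

\bibitem[Idais and Schwabe(2020)]{IS}
Idais, O. and Schwabe, R. (2020). In- and equivariance for optimal
designs in generalized linear models: the gamma model. arXiv:2011.09745.

\bibitem[Kise\v{l}\'ak and Stehl\'\i k(2008)]{KS}
Kise\v{l}\'ak, J. and Stehl\'\i k, M. (2008). Equidistant and D-optimal
designs for parameters of Ornstein-Uhlenbeck process.
\emph{Statist. Probab. Lett.} {\bf 78}, 1388--1396.

\bibitem[Lacko(2013)]{Lacko}
Lacko, V. (2013). Ultimate efficiency of designs for processes of
Ornstein-Uhlenbeck type. arXiv:1306.6222.

\bibitem[Lauritzen(1996)]{Lauritzen}
Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University
Press, Oxford.

\bibitem[Mardia and Marshall(1984)]{MM}
Mardia, K. V. and Marshall, R. J. (1984). Maximum likelihood estimation
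of models for residual covariance in spatial regression.
\emph{Biometrika} {\bf 71}, 135--146.

\bibitem[Ying(1991)]{Ying}
Ying, Z. (1991). Asymptotic properties of a maximum likelihood estimator
with data from a Gaussian process. \emph{J. Multivariate Anal.}
{\bf 36}, 280--296.

\bibitem[Zagoraiou and Baldi Antognini(2009)]{ZBA}
Zagoraiou, M. and Baldi Antognini, A. (2009). Optimal designs for
parameter estimation of the Ornstein-Uhlenbeck process.
\emph{Appl. Stoch. Models Bus. Ind.} {\bf 25}, 583--600.

\end{thebibliography}

\end{document}
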